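# Language Learning With a Few Negative Examples: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baliga, Case and Jain studied two ways of adding a finite core of negative examples to the positive data of Gold-style learning. If the learner receives exactly the core, then two examples suffice for the class of all r.e. languages and one does not. If arbitrary further negative data may accompany the core, then every increase in its size adds learning power, even against learners that are allowed anomalies. We give short, self-contained proofs of both theorems. The first needs no priority construction. The second uses a single diagonalization for all positive core sizes and all the criteria concerned. We also show that the second theorem cannot be extended to $\mathbf{TxtBc}^*$, which answers one of their questions.

## 1 Introduction

In Gold's model [9], a machine reads an enumeration of a language and must eventually settle on a grammar for it. Many simple classes cannot be learned in this way, which raises the question of how much a few non-members of the language can help. Motoki [12] considered learning from all positive and some negative data, and [10] surveys the area. A different kind of small supplement, one bit attached to each positive example, is studied in [7].

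Baliga, Case and Jain [2] introduced two models in which each language is accompanied by a well-chosen finite *core* of non-members. They do not single out one main theorem, so we prove the central theorem for each model. We know of no simpler earlier proofs than theirs, and we compare with those. We use no result of [2], and assume only elementary recursion theory, including Kleene's recursion theorem.

Section 3 shows that two is the least core size sufficient for all r.e. languages [2, Theorems 23 and 26]. The difficulty is the lower bound. In [2] it is proved by a finite injury construction with three infinite arrays and four invariants, followed by an induction on cores and an analysis of three outcomes. We keep from [2] the idea of a descending chain of cofinite languages with locking sequences. However, we define the chain outright, and no choice is ever revised. Its intersection is r.e. by the form of the definition, and one use of the pigeonhole principle finishes the proof. The device behind this, letting each element bound the time of a preceding search, is familiar from the theory of co-r.e. retraceable sets [8, 15].

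Section 4 proves the hierarchy theorem for open negative information [2, Theorems 39, 40 and 43]. In [2] there are two diagonalizations, each written out for core size one only. Either may stall, and stalling is handled by further uses of the recursion theorem. We keep their idea that $n+1$ negative examples can jointly form a signal. We change the witness class to a union of self-describing and cofinite languages, in the manner of the non-union theorem [3, 4]. One diagonalization then suffices, and it never stalls. The section ends with a supplementary result answering Open Problem (b) of [2].

Section 5 notes some questions left untouched.

## 2 Preliminaries

### 2.1 Notation

Our recursion-theoretic notation follows [14]. We write $N=\{0,1,2,\dots\}$, $\overline L=N-L$, and $[x,y]=\{z\in N\mid x\le z\le y\}$. The symbol $\subset$ means proper inclusion. $W_e$ is the r.e. language with grammar $e$, and $W_e^s$ is the finite part of it enumerated within $s$ steps. $\mathcal E$ is the class of all r.e. languages.

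For $a\in N$, $X=^aY$ means that $X$ and $Y$ differ in at most $a$ elements, and $X=^*Y$ means that they differ in finitely many. Below, $a$ ranges over $N\cup\{*\}$. Finite sets are given to algorithms by canonical index. Fix a computable $g$ with $W_{g(D)}=\overline D$ for all finite $D$.

A relation is *co-r.e.* if its complement is r.e. Such relations are closed under conjunctions and disjunctions over finite lists computable from the arguments.

### 2.2 Learning Machines

We use $\sigma,\tau,\rho$ for finite sequences over $N\cup\{\#\}$, where $\#$ marks a pause. We write $|\sigma|$ for the length of $\sigma$, and $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$. A *text* $T$ is an infinite such sequence, and $T[t]$ is its initial segment of length $t$. The *content* of a sequence is the set of numbers occurring in it. A *text for $L$* is a text with content $L$.

A *learning machine* $\mathbf M$ computes a total function from finite sequences to grammars. It *converges to $e$* on $T$ if $\mathbf M(T[t])=e$ for all large $t$. In Section 3, machines take a finite set as a second argument.

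## 3 Identification with Finite Negative Information

### 3.1 Definitions

**Definition 1** [2] A finite set $S\subseteq\overline L$ *serves* $L$ (for $\mathbf M$) if, on every text for $L$, the machine $\mathbf M(\cdot,S)$ converges to a grammar for $L$. A class is in $\mathbf{NegF}^b\mathbf{TxtEx}$ if, for some one machine, each of its members is served by a set of at most $b$ elements.

For finite $D\ne\emptyset$ put $\mathrm{top}(D)=\{\max D\}$, and put $\mathrm{top}(\emptyset)=\emptyset$.

### 3.2 Results

The upper bound is the coding argument of [2], included for completeness.

**Theorem 2** [2] $\mathcal E\in\mathbf{NegF}^2\mathbf{TxtEx}$.

PROOF. Given $(\sigma,S)$, compute
$$P=\{x\mid(\exists y\in S)[x\le y]\}-\mathrm{content}(\sigma).$$
Output $g(P)$ if $\mathrm{card}(S)\le1$, and $\max(0,\mathrm{card}(P)-2)$ otherwise.

A cofinite $L$ is served by $\mathrm{top}(\overline L)$, since then $P$ settles on $\overline L$. If $L=W_e$ has infinite complement $x_0<x_1<\cdots$, then it is served by $\{x_0,x_{e+1}\}$, since then $P$ settles on a set of size $e+2$. ■

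For the lower bound we find $k+2$ languages that must share $k+1$ cores.

**Theorem 3** [2] $\mathcal E\notin\mathbf{NegF}^1\mathbf{TxtEx}$.

PROOF. Suppose that, for $\mathbf M$, every r.e. language is served by a set of at most one element. For finite $D$, call $\sigma$ *$D$-stable* if $\mathrm{content}(\sigma)\subseteq\overline D$ and
$$\mathbf M(\tau,\mathrm{top}(D))=\mathbf M(\sigma,\mathrm{top}(D))\quad\text{for all }\tau\supseteq\sigma\text{ with }\mathrm{content}(\tau)\subseteq\overline D.$$
This relation between $\sigma$ and $D$ is co-r.e. The locking argument of [4] gives:
$$\text{if }\mathrm{top}(D)\text{ serves }\overline D,\text{ then a }D\text{-stable sequence exists.}\tag{1}$$
Indeed, otherwise we could alternately force a change of conjecture and append the next element of $\overline D$. This would give a text for $\overline D$ on which $\mathbf M(\cdot,\mathrm{top}(D))$ diverges.

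Consider the following search, which is effective in $D$. Take up the finite sequences one at a time in a fixed order, passing to the next only upon discovering that the current one is not $D$-stable. If a $D$-stable sequence exists, the search takes up the first one, $\sigma_D$, at some computation step $t_D$, and stays with it forever. In that case put
$$\mathrm{next}(D)=1+\max\bigl(D\cup\mathrm{content}(\sigma_D)\cup\{t_D\}\bigr).$$
Otherwise leave $\mathrm{next}(D)$ undefined.

Starting with $D_0=\emptyset$, let $x_{i+1}=\mathrm{next}(D_i)$ and $D_{i+1}=D_i\cup\{x_{i+1}\}$ for as long as these are defined. Let $A=\{x_1<x_2<\cdots\}$, which may be finite or empty, and let $L=\overline A$.

**Claim 4** *$L$ is r.e.*

PROOF. We have $\mathrm{next}(D)=x$ iff some $\sigma$, taken up by the search at a step $t\le x$, is $D$-stable and satisfies $x=1+\max(D\cup\mathrm{content}(\sigma)\cup\{t\})$. The finitely many candidates $(\sigma,t)$ can be computed from $D$ and $x$, so this relation is co-r.e.

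Next, $x\in A$ iff there is a list $y_1<\dots<y_r=x$ with $\mathrm{next}(\{y_1,\dots,y_i\})=y_{i+1}$ for $0\le i<r$. There are only $2^x$ lists to consider, so $A$ is co-r.e. ■ (Claim 4)

Hence $L$ is served by a subset of $A$ of size at most one, that is, by some $\mathrm{top}(D_k)$. The number $x_{k+1}$ is defined: otherwise $L=\overline{D_k}$, and (1) would show that $\mathrm{next}(D_k)$ is defined after all. Therefore
$$\overline{D_0}\supset\overline{D_1}\supset\dots\supset\overline{D_k}\supset L$$
are $k+2$ distinct r.e. languages. Each is served by one of $\mathrm{top}(D_0),\dots,\mathrm{top}(D_k)$, since these are all the subsets of $D_k$ of size at most one. So some $\mathrm{top}(D_i)$ with $i\le k$ serves two of them.

Let $X$ be either of the two. Its complement is an initial segment of $A$ containing $\mathrm{top}(D_i)$, and so contains $D_i$. The content of $\sigma_{D_i}$ avoids $D_i$ and lies below $x_{i+1}$, and so avoids $A$. Thus
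$$\mathrm{content}(\sigma_{D_i})\subseteq L\subseteq X\subseteq\overline{D_i}.$$
Consequently $\sigma_{D_i}$ extends to a text for $X$. By stability, $\mathbf M(\cdot,\mathrm{top}(D_i))$ converges on this text to $\mathbf M(\sigma_{D_i},\mathrm{top}(D_i))$. This one number is then a grammar for two different languages, a contradiction. ■ (Theorem 3)

## 4 Identification with Open Negative Information

### 4.1 Definitions

Data now carry labels: $2x$ presents $x$ as positive, and $2x+1$ presents $x$ as negative. For a finite sequence or a text, $\mathrm{Pos}(\cdot)$ and $\mathrm{Neg}(\cdot)$ are the sets of numbers so presented. We call $T$ an *$(L,S)$-text* if $\mathrm{Pos}(T)=L$ and $S\subseteq\mathrm{Neg}(T)\subseteq\overline L$.

**Definition 5** [2]

(a) $\mathcal L\in\mathbf{NegO}^n\mathbf{TxtEx}^a$ if there is a machine $\mathbf M$ with the following property. Each $L\in\mathcal L$ has a core $S\subseteq\overline L$ of at most $n$ elements such that, on every $(L,S)$-text $T$, $\mathbf M$ converges to some $e$ with $W_e=^aL$.

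(b) $\mathbf{NegO}^n\mathbf{TxtBc}^a$ is defined in the same way, requiring instead that $W_{\mathbf M(T[t])}=^aL$ for all large $t$.

### 4.2 Results

The bottom level of the hierarchy is Gold's example [9], with the standard argument for anomalies [5, 13].

**Theorem 6** [2] $\mathbf{NegO}^1\mathbf{TxtEx}-\mathbf{NegO}^0\mathbf{TxtBc}^*\ne\emptyset$.

PROOF. Take the finite sets together with $N$. To learn them, output $g(\emptyset)$ until a negative datum appears, and thereafter a canonical grammar for $\mathrm{Pos}(\sigma)$. Any one non-member is a core for a finite set, and $N$ has the empty core.

Suppose a machine learns this class in the $\mathbf{NegO}^0\mathbf{TxtBc}^*$ sense. After any finite sequence without negative data, sufficiently many pauses make it conjecture a finite language. Present $0,1,2,\dots$ as positive, inserting such pauses after each number. The machine then conjectures finite languages infinitely often on an $(N,\emptyset)$-text, a contradiction. ■

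All higher levels are treated together.

**Theorem 7** [2] *For every $n\ge1$,*
$$\mathbf{NegO}^{n+1}\mathbf{TxtEx}-\Bigl(\mathbf{NegO}^n\mathbf{TxtEx}^*\cup\bigcup_{j\in N}\mathbf{NegO}^n\mathbf{TxtBc}^j\Bigr)\ne\emptyset.$$

PROOF. A *run* is a set of $n+1$ consecutive numbers. Let
$$\mathcal A=\{L\ne N\mid \overline L\text{ contains no run, and }L=W_{\min\overline L}\},$$
$$\mathcal B=\{L\mid \overline L\text{ is finite, and its }n+1\text{ largest elements form a run}\}.$$

To learn $\mathcal A\cup\mathcal B$, output $\min(N-\mathrm{Pos}(\sigma))$ while $\mathrm{Neg}(\sigma)$ contains no run. Once it contains a run, output $g([0,\max\mathrm{Neg}(\sigma)]-\mathrm{Pos}(\sigma))$. For $L\in\mathcal A$, with the empty core, the outputs converge to $\min\overline L$. For $L\in\mathcal B$, with the last run of $\overline L$ as core, they converge to $g(\overline L)$. Hence $\mathcal A\cup\mathcal B\in\mathbf{NegO}^{n+1}\mathbf{TxtEx}$.

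Now suppose that $\mathbf M$ learns $\mathcal A\cup\mathcal B$ in the sense of $\mathbf{NegO}^n\mathbf{TxtEx}^*$ or of some $\mathbf{NegO}^n\mathbf{TxtBc}^j$. In either case, each $L\in\mathcal A\cup\mathcal B$ has a core $S\subseteq\overline L$ of at most $n$ elements such that
$$\limsup_{t\to\infty}\ \mathrm{card}\bigl(W_{\mathbf M(T[t])}\,\Delta\,L\bigr)<\infty\quad\text{for every }(L,S)\text{-text }T,\tag{2}$$
where $\Delta$ is symmetric difference.

Call $\sigma$ *tidy* if $\mathrm{Pos}(\sigma)$ and $\mathrm{Neg}(\sigma)$ partition an interval $[0,m]$, with $m\in\mathrm{Pos}(\sigma)$ and no run contained in $\mathrm{Neg}(\sigma)$.

**Claim 8** *For every tidy $\sigma$ and every $k\ge1$, there are $\tau$ and a tidy $\rho$ with $\sigma\subseteq\tau\subseteq\rho$ and $\mathrm{card}(W_{\mathbf M(\tau)}\cap\mathrm{Neg}(\rho))\ge k$.*

PROOF. Let $[0,m]$ be the interval labelled by $\sigma$. The language
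$$X=N-\bigl(\mathrm{Neg}(\sigma)\cup[m+1,m+n+1]\bigr)$$
belongs to $\mathcal B$. Let $S$ be its core, and put $Q=\mathrm{Neg}(\sigma)\cup S$. Then $Q$ contains no run, because it omits $m$, agrees with $\mathrm{Neg}(\sigma)$ below $m$, and has at most $n$ elements above $m$.

Extend $\sigma$ to a text with positive part $X$ and negative part $Q$. By (2), this text has an initial segment $\tau\supseteq\sigma$ with $W_{\mathbf M(\tau)}$ infinite. Choose a set $F\subseteq W_{\mathbf M(\tau)}$ of $k$ numbers, no two consecutive, each exceeding by at least two every number labelled in $\tau$.

To form $\rho$, append to $\tau$ the members of $F$ as negative data, and then all still unlabelled numbers up to $1+\max F$ as positive data. The members of $F$ have no neighbours in $\mathrm{Neg}(\rho)$, so they create no run, as $n\ge1$. Thus $\rho$ is as required. ■ (Claim 8)

The condition in Claim 8 is r.e., so a pair $(\tau,\rho)$ can be found effectively from $(\sigma,k)$ by search. The search needs no knowledge of the cores.

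Given $e$, let $\sigma_0$ label $e$ as negative and the rest of $[0,e+1]$ as positive. This sequence is tidy. For $k=1,2,\dots$, let $(\tau_k,\sigma_k)$ be the pair found from $(\sigma_{k-1},k)$, and put $T_e=\bigcup_k\sigma_k$. Since $\mathrm{card}(\mathrm{Neg}(\sigma_k))\ge k$, the labelled intervals exhaust $N$. So $T_e$ is a text, computable uniformly in $e$, whose positive and negative parts partition $N$. Its negative part contains no run and has least element $e$.

By the recursion theorem, choose $e$ with $W_e=\mathrm{Pos}(T_e)$. Then $W_e\in\mathcal A$, and $T_e$ is a $(W_e,S)$-text for every $S\subseteq\overline{W_e}$. But the initial segments $\tau_k$ of $T_e$ have lengths tending to infinity, and $W_{\mathbf M(\tau_k)}$ contains at least $k$ non-members of $W_e$. This contradicts (2). ■ (Theorem 7)

Theorems 6 and 7 immediately give Corollary 44 of [2].

**Corollary 9** *For all $n,j\in N$ and $a\in N\cup\{*\}$,*

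(a) $\mathbf{NegO}^n\mathbf{TxtEx}^a\subset\mathbf{NegO}^{n+1}\mathbf{TxtEx}^a$, *and*

(b) $\mathbf{NegO}^n\mathbf{TxtBc}^j\subset\mathbf{NegO}^{n+1}\mathbf{TxtBc}^j$.

This completes the proofs of the two main theorems. We add that $j=*$ cannot be allowed in Theorem 7. Theorem 38 of [2] learns $\mathcal E$ in the $\mathbf{TxtBc}^*$ sense using finite cores of unbounded size, and Open Problem (b) there asks whether a fixed size suffices.

The proof below uses tell-tale sets in the style of [1], and a chain of languages like the critical languages of [11]. We claim no priority for that combinatorial step, which we have not been able to compare with [12]. The last step is the one in [2, Theorem 38], and goes back to Harrington (see [6]).

**Theorem 10** $\mathcal E\in\mathbf{NegO}^1\mathbf{TxtBc}^*$.

PROOF. For each $j$, define the finite set
$$F_j=\{\min(W_j-W_i)\mid i<j\text{ and }W_j\not\subseteq W_i\}\subseteq W_j.$$
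If $i<j$ and $F_j\subseteq W_i$, then $W_j\subseteq W_i$.

Let $e$ be the least grammar for $L$, and put $J=\{j<e\mid F_j\subseteq L\subseteq W_j\}$. By the preceding observation, the sets $W_j$ with $j\in J$ form a finite descending chain. Each properly contains $L$, by the minimality of $e$. If $J\ne\emptyset$, let $S=\{z\}$, where $z\notin L$ belongs to all of them. Otherwise let $S=\emptyset$.

Let $h(\sigma)$ be the least $j\le|\sigma|$ such that
$$F_j\cap[0,|\sigma|]\subseteq\mathrm{Pos}(\sigma)\subseteq W_j\quad\text{and}\quad\mathrm{Neg}(\sigma)\cap W_j=\emptyset,$$
and let $h(\sigma)=0$ if there is none. On any $(L,S)$-text, $e$ passes this test from some point on. Each $j<e$ fails it from some point on: through one of the inclusions if $j\notin J$, and through $z$ if $j\in J$. So $h$ converges to $e$.

The value $h(\sigma)$ is determined by finitely many questions of the form $x\in W_i$. Replacing every $W_i$ by $W_i^s$, also in the definition of $F_j$, therefore gives a computable $h_s(\sigma)$ that equals $h(\sigma)$ for all large $s$. Let $\mathbf M(\sigma)$ be a grammar for $\bigcup_sW^s_{h_s(\sigma)}$. This union differs finitely from $W_{h(\sigma)}$. Hence, on any $(L,S)$-text, all but finitely many conjectures of $\mathbf M$ generate finite variants of $L$. ■

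## 5 Open Problems

The arguments above do not settle problems (a), (c) and (d) of [2]. Problem (a) is the closest to Section 3. It asks whether one chosen negative example permits exact learning of every class that is learnable from text with at most $i$ anomalies in the final grammar, for $i\ge2$.
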